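# Minimizing randomly tilted DC functions globally at a linear rate without a DC decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that a random linear perturbation makes a nonsmooth difference-of-convex (DC) function convex up to a constant factor. Let $f=f_1-f_2$ be continuous on a convex body in $\mathbb R^n$, with $f_1,f_2$ convex and $f_2$ $L$-Lipschitz, and let $v$ be uniform in the ball of radius $\tau\le L$. With probability at least $1-p$, the optimality gap of $f(x)-v^\top x$ is everywhere within the factor $1+nL/(\tau p)$ of a convex model, in which $f_2$ is replaced by one cutting plane. We derive an algorithm that only ranks objective values and never accesses $f_1$ or $f_2$. For fixed $n$ and $p$, and as $\varepsilon\to0$, it finds an $\varepsilon$-global minimizer of the perturbed function with probability at least $1-p$ in $O((L/\tau)^n\log(1/\varepsilon))$ evaluations. For small $\tau/L$ and $p\le 1/2$, this order is optimal among methods with local access to $f$ alone. A parameter-free variant converges linearly for every locally DC function and almost every $v$. The algorithm gives no certificate of optimality, and we prove that in this oracle model a certificate costs a power of $1/\varepsilon$.

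**Keywords** DC optimization · Global optimization · Smoothed analysis · Cutting plane · Derivative-free method

**Mathematics Subject Classification** 90C26 · 90C56 · 90C60

## 1 Introduction

We are interested in the global solution of

$$\min_{x\in X} f(x),\qquad f=f_1-f_2, \tag{1}$$

where $X\subset\mathbb R^n$ is a convex body, that is, a compact convex set with nonempty interior. Throughout, $f_1$ is convex and continuous on $X$, and $f_2$ is convex and $L$-Lipschitz on $X$. Neither needs to be differentiable. For $v\in\mathbb R^n$, the function $f_v(x)=f(x)-v^\top x$ is called a *tilt* of $f$.

**Definition 1** Let $F$ be continuous on $X$, and let $G=F-\min_X F$ be its *gap*. A point $x\in X$ is an *$\varepsilon$-minimizer* if $G(x)\le\varepsilon$. The function $F$ is *convex up to the factor* $R\ge1$ if some continuous convex function $u$ satisfies

$$G(x)\le u(x)\le R\,G(x)\qquad\forall x\in X. \tag{2}$$

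Methods designed for (1) work with the two components. Gaudioso, Giallombardo, Miglionico and Bagirov [7] keep a local bundle of cutting planes for $f_1$ and a global one for $f_2$; see also [11]. They prove approximate criticality, yet their method reaches the best known value on 45 of 46 test problems, against 38 for a solver that ignores the decomposition. Their work suggests two questions. How many cuts of $f_2$ does a useful global model need? And does the benefit come from *knowing* a decomposition, or from the fact that one *exists*? The second question matters because every locally DC function is DC [9], while a decomposition is often unavailable.

Global methods for (1) are surveyed in [10, 20]. Recent rates for polyhedral approximation schemes [17, 18] are polynomial in $1/\varepsilon$ and require access to the components. For black-box objectives, linear rates are known when each near-optimal set meets boundedly many cells, of the corresponding size, in a partition fixed in advance [1, 15]. This covers a unique nondegenerate minimizer of a $C^2$ function. It is not the typical nonsmooth situation. For all small tilts of $|x_1+x_2|+\|x\|^2$ in the plane, the points with gap at most $h$ form an oblique sliver with sides of order $h$ and $\sqrt h$.

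We use smoothed analysis [19], in which $f$ is arbitrary and $v$ is random. Earlier smoothed results concern, among other problems, low-rank quasi-concave minimization [12] and local methods for smooth functions [5]. For $v$ uniform in the ball of radius $\tau$, we prove the following.

- **One cut suffices.** With probability at least $1-p$, the function $f_v$ is convex up to the factor $R=1+nL/(\tau p)$. The convex model uses a single cut of $f_2$, and the factor depends neither on $f_1$ nor on $X$ (Theorem 1).
- **The decomposition need not be known.** With the same probability, an $\varepsilon$-minimizer of $f_v$ is found by ranking at most $(321n^4R)^n\lceil n\log_2(R\Delta/\varepsilon)\rceil$ values, where $\Delta>\varepsilon$ bounds the gap (Theorem 3). There are versions for unknown parameters, for noisy values, and for a DC constraint with random right-hand side.
- **The bound is optimal.** Fix $n$ and $p\le1/2$. On the unit cube, with both components $L$-Lipschitz, $\tau/L$ small and $\varepsilon\le\tau^2/L$, the complexity with local access to $f$ alone is $\Theta((L/\tau)^n\log(\tau/\varepsilon))$ (Theorem 4).
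- **DC structure matters.** For functions with $\alpha$-Hölder gradient, $\alpha<1$, the same task costs a power of $1/\varepsilon$ (Proposition 2).

To our knowledge, this is the first logarithmic smoothed bound for global minimization of general nonsmooth DC functions from objective values alone. The guarantees concern $f_v$. For the unperturbed $f$ they give only the accurac $\varepsilon+\tau\operatorname{diam}X$.

The proof of Theorem 1 is a relative of Jensen's lemma on contact sets [6, Lemma A.3], with $f_2$ in the role of the paraboloid, and of isolation lemmas [2, 14]. The algorithm borrows the volume argument of convex localization methods [16] and the idea of reshaping a search region from well-ranked samples [8]. Functions close to convex ones are minimized in [3, 13] when the discrepancy is small. Here $R$ may be arbitrarily large.

Section 2 collects two geometric lemmas. The convex model is studied in Sect. 3, and the algorithm is stated in Sect. 4. Upper and lower complexity bounds follow in Sects. 5 and 6, and Sect. 7 concludes.

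## 2 Some preliminary results

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, and $a_+=\max\{a,0\}$. The formula $\min_{y\in X}\{f_2(y)+L\|x-y\|\}$ extends $f_2$ to a convex $L$-Lipschitz function on $\mathbb R^n$. We may therefore assume that $\emptyset\ne\partial f_2(x)\subseteq LB$ for all $x$.

We use the classical fact [4, Sect. 34] that a convex body $P$ with centroid $c$ satisfies

$$-(P-c)\subseteq n(P-c). \tag{3}$$

The *inflation* of $P$ is $P^+=c+(1+\frac1{2n})(P-c)$. Its volume is less than $2\operatorname{vol}P$.

**Lemma 1** *Let $D\subseteq\Omega$ be convex bodies with $\operatorname{vol}D\ge\frac14\operatorname{vol}\Omega$. Then $D$ contains a translate of $\frac1{8n^2}(\Omega-\Omega)$.*

*Proof* Fix a unit vector $a$. Let $w_D$ and $w_\Omega$ be the widths of the two bodies along $a$, and let $A$ be the largest $(n-1)$-volume of a section of $\Omega$ orthogonal to $a$. Taking cones over that section gives $\operatorname{vol}\Omega\ge Aw_\Omega/n$. Since $\operatorname{vol}D\le Aw_D$, we have $w_D\ge w_\Omega/(4n)$.

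If $c$ is the centroid of $D$, then (3) gives

$$\max_{x\in D}a^\top(x-c)\ge\frac{w_D}{n+1}\ge\frac{w_\Omega}{8n^2}.$$

The claim follows because $w_\Omega$ is the support function of $\Omega-\Omega$ at $a$. □

**Lemma 2** *Let $\Omega$ be a convex body, $E=\Omega-\Omega$ and $\omega>0$. Let $T\subset\Omega$ be finite, with $\Omega\subseteq T+\omega E$. Let $C\subseteq\Omega$ be a convex body containing $z+10n^2\omega E$ for some $z$. Then $T\cap C\ne\emptyset$, and every compact convex set $P\supseteq T\cap C$ is a convex body with $C\subseteq P^+$.*

*Proof* Put $\eta=1/(5n^2)$ and $C'=(1-\eta)C+\eta z$. By convexity, $C'+2\omega E\subseteq C$.

Each point of $C'+\omega E$ lies in $\Omega$, and hence in $y+\omega E$ for some $y\in T$. Since $E=-E$, this $y$ belongs to $C'+2\omega E\subseteq C$. Thus $T\cap C\neq\emptyset$ and $C'+\omega E\subseteq P+\omega E$. Comparing support functions gives $C'\subseteq P$. In particular, $P$ has interior points and contains $z$.

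Place the origin at the centroid of $P$. By (3),

$$(1-\eta)C\subseteq P-\eta z\subseteq(1+n\eta)P.$$

Finally, $(1+n\eta)/(1-\eta)=1+(n+1)/(5n^2-1)\le1+1/(2n)$. □

## 3 The model function

Given $\bar x\in X$ and $g\in\partial f_2(\bar x)$, let

$$e(x;\bar x,g)=f_2(x)-f_2(\bar x)-g^\top(x-\bar x)\ge0$$

be the linearization error of $f_2$. Replacing $f_2$ by the corresponding cut gives the model

$$u(x)=f_v(x)-f_v(\bar x)+e(x;\bar x,g). \tag{4}$$

It is convex, being $f_1$ plus an affine function. If $\bar x$ minimizes $f_v$, then $u$ majorizes the gap of $f_v$. We show that, for most tilts, a reverse inequality holds on all of $X$. The tilt may be drawn from any convex body $K$; later sections use $K=B$.

**Theorem 1** *Let $K$ be a convex body with $\partial f_2(x)\subseteq LK$ for all $x\in X$. Let $v$ be uniform in $\tau K$, and let $t>L/\tau$. With probability at least*

$$\Big(1-\frac{L}{\tau t}\Big)^n\ \ge\ 1-\frac{nL}{\tau t}, \tag{5}$$

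*there are $\bar x\in X$ and $g\in\partial f_2(\bar x)$ such that*

$$e(x;\bar x,g)\le t\,\big(f_v(x)-f_v(\bar x)\big)\qquad\forall x\in X. \tag{6}$$

*In that case $\bar x$ is a global minimizer of $f_v$, and $f_v$ is convex up to the factor $1+t$, with $u$ given by (4).*

*Proof* The last sentence follows at once from (4), (6) and $e\ge0$.

For a compact $Y\subseteq X$, let $V(Y)$ be the set of $v\in\tau K$ for which some $\bar x\in Y$ and $g\in\partial f_2(\bar x)$ satisfy (6) at all $x\in Y$. This set is closed, because $f$ and $f_2$ are continuous and the graph of $\partial f_2$ over $Y$ is compact. We must prove

$$\operatorname{vol}V(Y)\ge\operatorname{vol}\big((\tau-L/t)K\big) \tag{7}$$

for $Y=X$.

Suppose first that $Y=\{y_1,\dots,y_m\}$ is finite, and choose $g_i\in\partial f_2(y_i)$. Let $W_i$ be the set of $w\in(\tau-L/t)K$ for which $y_i$ minimizes

$$f(y)-\tfrac1t f_2(y)-w^\top y$$

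over $Y$. These closed sets cover $(\tau-L/t)K$. For $w\in W_i$ and $y\in Y$,

$$f(y)-f(y_i)-w^\top(y-y_i)\ge\tfrac1t\big(f_2(y)-f_2(y_i)\big).$$

Put $v=w+g_i/t$, which lies in $\tau K$ by convexity of $K$. Subtracting $g_i^\top(y-y_i)/t$ from both sides gives

$$f_v(y)-f_v(y_i)\ge\tfrac1t\,e(y;y_i,g_i)\ge0\qquad\forall y\in Y. \tag{8}$$

Hence $W_i+g_i/t\subseteq V(Y)$.

These translates overlap only in null sets. Indeed, if $v$ lies in those with indices $i\ne j$, then by (8) both $y_i$ and $y_j$ minimize $f_v$ over $Y$. So $v$ lies in the hyperplane $v^\top(y_i-y_j)=f(y_i)-f(y_j)$. Therefore $\operatorname{vol}V(Y)\ge\sum_i\operatorname{vol}W_i$, which proves (7) for finite $Y$.

Now take finite sets $Y_1\subseteq Y_2\subseteq\cdots$ whose union is dense in $X$. Suppose that $v\in V(Y_m)$ for infinitely many $m$. A subsequence of the associated pairs converges to some $(\bar x,g)$ with $g\in\partial f_2(\bar x)$. This pair satisfies (6) on every $Y_m$, and by continuity on $X$. Thus

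$$V(X)\supseteq\bigcap_{l}\bigcup_{m\ge l}V(Y_m).$$

The right-hand side is a decreasing intersection of subsets of $\tau K$, each with volume at least that in (7). Hence (7) holds for $X$. □

**Proposition 1** *For every $n$, $L$, $\tau$ and $t>L/\tau$, the first bound in (5) is attained, even if $u$ may be any continuous convex function.*

*Proof* Take $X=K=[-1,1]^n$, $f_1=0$ and $f_2(x)=L\sum_i|x_i|$. If no $v_i$ vanishes, the minimizer of $f_v$ is the vertex $\bar x=\operatorname{sign}v$. Reversing its $i$th coordinate gives a vertex with gap $2|v_i|$. The midpoint of the two vertices has gap $L+|v_i|$.

So (2) with $R=1+t$, together with convexity of $u$, forces $L+|v_i|\le(1+t)|v_i|$ for every $i$. This event has probability exactly $(1-L/(\tau t))^n$. □

**Remark 1** Property (2) does not exclude local minimizers. In the example above, all $2^n$ vertices are local minimizers when $\tau<L$. It does limit their depth: on the segment from any $x$ to a global minimizer, the gap never exceeds $R\,G(x)$.

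Moreover, $u/R$ is a convex minorant of $G$. Hence $G$ is at most $R$ times its convex envelope, and every $\varepsilon$-minimizer of that envelope is an $R\varepsilon$-minimizer of the nonconvex function.

## 4 The algorithm

The model (4) is built at an unknown minimizer from an unknown decomposition, so we cannot evaluate it. Only its existence will be used. By (2), the sublevel sets of the objective $F$ are squeezed between those of $u$. The convex hull of well-ranked sample points therefore reveals the position and shape of a sublevel set of $u$.

---

**Algorithm 1** Ranked hull algorithm (RHA)

**Input:** the body $X$, a factor $R\ge1$, an iteration limit $k\ge1$
**Output:** a point $\hat x\in X$

1. Set $\Omega_0=X$, $\omega=1/(160n^4R)$ and $j=0$. ▷ Initialization
2. Choose an inclusion-maximal $T_j\subset\Omega_j$ with $y-y'\notin\omega(\Omega_j-\Omega_j)$ for all distinct $y,y'\in T_j$. ▷ Sampling
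3. Evaluate $F$ on $T_j$, and list $T_j$ by nondecreasing observed value. ▷ Ranking
4. Take the longest initial part of the list whose convex hull has volume at most $\frac14\operatorname{vol}\Omega_j$, and call this hull $P_j$. ▷ Selection
5. If $\operatorname{vol}P_j=0$, go to step 7. ▷ Early stop
6. Set $\Omega_{j+1}=X\cap P_j^+$ and $j=j+1$. If $j<k$, go to step 2. ▷ New region
7. Return the evaluated point $\hat x$ with the lowest observed value.

---

The objective enters only through comparisons of its values. Between iterations, RHA keeps the best point and one polytope, whose number of vertices is bounded independently of the accuracy.

Write $E_j=\Omega_j-\Omega_j$. Maximality in step 2 gives $\Omega_j\subseteq T_j+\omega E_j$. The sets $y+\frac\omega2E_j$, $y\in T_j$, are disjoint and lie in a translate of $(1+\frac\omega2)E_j$. Together with steps 4 and 6, this gives

$$|T_j|\le(1+2/\omega)^n\le(321n^4R)^n,\qquad\operatorname{vol}\Omega_{j+1}\le\tfrac12\operatorname{vol}\Omega_j. \tag{9}$$

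All bounds below count evaluations, not the arithmetic cost of the geometric steps.

## 5 Termination properties

In Lemma 3 and Theorem 2, $F$ is convex up to the factor $R$ given to RHA. The functions $G$ and $u$ are as in (2), and each observed value of $F$ has an error of at most $\delta\ge0$. We fix a minimizer $x^*$ of $F$, so that $u(x^*)=0$, and put $S(h)=\{x\in X:u(x)\le h\}$.

**Lemma 3** *Let $\gamma>2\delta$. If $S(\gamma)\subseteq\Omega_j$ and $G\ge\gamma$ on $T_j$, then $\operatorname{vol}P_j>0$ and $S(\gamma)\subseteq\Omega_{j+1}$.*

*Proof* Let $h\ge0$ be the least number for which $D=S(h)\cap\Omega_j$ has volume at least $\frac14\operatorname{vol}\Omega_j$. The convex set $D'=\{x\in\Omega_j:u(x)<h\}$ then has volume at most $\frac14\operatorname{vol}\Omega_j$.

Put $C=S(h/(2R))\cap\Omega_j$. Since $x^*\in\Omega_j$, convexity gives

$$C\supseteq x^*+\frac1{2R}(D-x^*).$$

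By Lemma 1, $C$ contains a translate of $E_j/(16n^2R)=10n^2\omega E_j$. By Lemma 2, there is a point $y\in T_j\cap C$, and so

$$2\delta<\gamma\le G(y)\le u(y)\le\frac h{2R}. \tag{10}$$

In particular, $S(\gamma)\subseteq C$.

Points of $T_j\cap C$ have gap at most $h/(2R)$. By (2), points of $T_j\setminus D'$ have gap at least $h/R$. In view of (10), all points of the first kind precede all points of the second kind in step 3.

Hence the initial part of the list that ends with the last point of $T_j\cap C$ lies in $D'$. Its hull meets the volume condition of step 4, so $P_j\supseteq T_j\cap C$. Lemma 2 now gives $\operatorname{vol}P_j>0$ and $C\subseteq P_j^+$. □

**Theorem 2** *If $G\le\Delta$ on $X$, then RHA makes at most $k(321n^4R)^n$ evaluations and returns a point with*

$$G(\hat x)\le R\Delta\,2^{-k/n}+4\delta. \tag{11}$$

*Proof* The count follows from (9). Let $\gamma$ be the least gap among the evaluated points. Then $G(\hat x)\le\gamma+2\delta$, so we may assume $\gamma>2\delta$.

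By Lemma 3 and induction, there is no early stop and $S(\gamma)\subseteq\Omega_k$. Since $u\le R\Delta$ on $X$ and $\gamma\le\Delta$, the set $S(\gamma)$ contains $x^*+\frac{\gamma}{R\Delta}(X-x^*)$. Comparing volumes by (9) gives $(\gamma/(R\Delta))^n\le2^{-k}$, and (11) follows. □

We now return to problem (1). From here on, $\Delta$ bounds the gap of $f_v$ on $X$ for all $v\in\tau B$. If $f_1$ is also $L$-Lipschitz, one may take $\Delta=(2L+\tau)\operatorname{diam}X$.

**Theorem 3** *Let $v$ be uniform in $\tau B$, let $0<p<1$ and $0<\varepsilon<\Delta$, and put*

$$R=1+\frac{nL}{\tau p},\qquad k=\Big\lceil n\log_2\frac{R\Delta}{\varepsilon}\Big\rceil.$$

*Applied to exact values of $f_v$, RHA makes at most $k(321n^4R)^n$ evaluations. With probability at least $1-p$, it returns an $\varepsilon$-minimizer of $f_v$.*

*Proof* Apply Theorem 1 with $K=B$ and $t=nL/(\tau p)$, and then Theorem 2 with $\delta=0$. □

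The parameters can be removed. Run copies $i=0,1,2,\dots$ of RHA, with $R=2^i$ and no iteration limit. At turn $N$, one evaluation is granted to the copy $i$ for which $2^i$ is the largest power of two dividing $N$. A copy that has stopped passes its turn. Let $x_N$ be the best point found in the first $N$ turns, with exact values.

**Corollary 1** *Let $f$ be locally DC on an open convex set containing $X$. For almost every $v\in\mathbb R^n$, the function $f_v$ has a unique minimizer $x_v$ on $X$. Moreover, there are $a,b>0$, depending on $f$, $X$ and $v$, such that*

$$f_v(x_N)-f_v(x_v)+\|x_N-x_v\|\le a\exp(-bN)\qquad\forall N.$$

*Proof* By Hartman's theorem [9], $f$ is a difference of convex functions on the open set, and these are Lipschitz on $X$. Adding $\|x\|^2$ to both, we may assume $e(x;\bar x,g)\ge\|x-\bar x\|^2$ on $X$.

Let $t\to\infty$ in Theorem 1, for $\tau=1,2,\dots$ This shows that almost every $v$ satisfies (6) for some finite $t$. For such $v$ we have $\|x-\bar x\|^2\le t(f_v(x)-f_v(\bar x))$, so $x_v=\bar x$ is unique.

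Fix $i$ with $2^i\ge1+t$. Copy $i$ receives at least $\lfloor N/2^{i+1}\rfloor$ of the first $N$ turns. By (9) and (11), the gap at $x_N$ decays geometrically in $N$, and hence so does $\|x_N-x_v\|$. □

**Corollary 2** *In the setting of Theorem 3, let each evaluation carry an independent, centered, $\sigma$-sub-Gaussian error. Fix all parameters other than $\varepsilon$. Then an $\varepsilon$-minimizer of $f_v$ can be found, with probability at least $1-2p$, in $O(\varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon))$ evaluations.*

*Proof* Choose $k$ for the accuracy $\varepsilon/2$, and put $N=k(321n^4R)^n$. At each requested point, average $\lceil128\sigma^2\varepsilon^{-2}\ln(2N/p)\rceil$ evaluations. Each average has an error above $\varepsilon/8$ with probability at most $p/N$. Apply a union bound, Theorem 1, and (11) with $\delta=\varepsilon/8$. □

The last corollary allows nonconvex constraints. A finite maximum of DC functions is DC, so it suffices to treat one constraint.

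**Corollary 3** *In the setting of Theorem 3, let $c=c_1-c_2$ satisfy the same assumptions as $f$, with $\min_Xc\le0$. Let $b$ be uniform in $[0,\beta]$ and independent of $v$. Put*

$$m(b)=\min\{f_v(x):x\in X,\ c(x)\le b\},\qquad\Lambda=\frac{2\Delta}{\beta p}.$$

*Fix all data other than $\varepsilon$. Then $O(\log(1/\varepsilon))$ evaluations of $f_v$ and $c$ yield, with probability at least $1-2p$, a point $\hat x\in X$ with*

$$f_v(\hat x)\le m(b)+\varepsilon,\qquad c(\hat x)\le b+\varepsilon/\Lambda.$$

*Proof* Let $F=f_v+2\Lambda(c-b)_+$. Since $(c-b)_+=\max\{c_1-b,c_2\}-c_2$, this is a tilted DC function whose second component is $(1+2\Lambda)L$-Lipschitz. For each $b$, Theorem 3 gives an $\varepsilon$-minimizer $\hat x$ of $F$ with probability at least $1-p$.

For each $v$, the function $m$ is nonincreasing and right-continuous on $[0,\infty)$, with total variation at most $\Delta$. The weak-type maximal inequality on the line, applied to the measure $-dm$, shows that

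$$m(b+s)\ge m(b)-\Lambda s\qquad\forall s\ge0$$

for all $b$ outside a set of length at most $2\Delta/\Lambda=\beta p$. For such $b$ we have $F\ge m(b)+\Lambda(c-b)_+$ on $X$, and therefore $\min_XF=m(b)$. Both conclusions follow from $F(\hat x)\le m(b)+\varepsilon$. □

## 6 Lower bounds

In this section $X=[0,1]^n$ and $0<\tau\le L/(1200n^2)$. We write $\mathcal D_L$ for the class of differences of two convex $L$-Lipschitz functions on $X$.

A *method* may be randomized, and it knows $v$, $\tau$, $L$ and $\varepsilon$. It accesses $f$ through a *local oracle*: two functions that agree near a query point produce the same answer there. This covers values, Clarke subdifferentials and higher derivatives, but not the components. The returned point is counted as one of the queries.

**Theorem 4** *Let $0<\varepsilon\le\tau$, and let $v$ be uniform in $\tau B$. Suppose that a method makes at most $N$ queries and that, for each $f\in\mathcal D_L$, it returns an $\varepsilon$-minimizer of $f_v$ with probability at least $1/2$. Then*

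$$N\ge\frac18\Big(\frac{L}{1200\,n^2\tau}\Big)^n\log_6\frac{2n\tau}{\varepsilon}. \tag{12}$$

*Proof* We hide narrow wells, at random scales, in the holes of a Cantor set.

*The convex background.* Let $\chi$ be the middle-thirds Cantor function, and put

$$H(x)=\sum_{i=1}^n\int_0^{x_i}\big(2\chi(s)-1\big)\,ds,\qquad f^0=\tau H.$$

The function $H$ is convex and $\sqrt n$-Lipschitz.

A *cell of level $k\ge0$* is a product of $n$ closed intervals of length $3^{-k}$ from the $k$th stage of the Cantor construction. For a cell $Q$, let $M_Q$ be the product of the open middle thirds of its sides. The sets $M_Q$, over all cells of all levels, are pairwise disjoint.

On $M_Q$, the function $H$ equals an affine function $\ell_Q\le H$. On each outer third of a side of a level-$k$ cell, $\chi$ differs from its middle value by $2^{-k-2}$ on average. Hence

$$H-\ell_Q\ge2\cdot2^{-k-2}\cdot3^{-k-1}=6^{-k-1}\quad\text{on the boundary of }Q. \tag{13}$$

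*The random function.* Let $J=\lceil\log_6(2n\tau/\varepsilon)\rceil$. Mark each cell of level $k<J$ independently with probability $1/J$. A marked cell is *active* if no larger cell containing it is marked. Active cells are pairwise disjoint.

For each active cell $Q$ of level $k$, choose $a_Q$ independently and uniformly in the concentric cube of side $3^{-k}/6$, and set

$$s_Q=\frac{L\,2^{-k}}{24n},\qquad r_Q=\frac{96n^2\tau}{L}\,3^{-k}.$$

Since $r_Q<3^{-k}/12$, the *well* $a_Q+r_QB$ lies in $M_Q$. Define

$$f(x)=f^0(x)-\sum_{Q\text{ active}}s_Q\big(r_Q-\|x-a_Q\|\big)_+.$$

*The function belongs to $\mathcal D_L$.* Put $A=L/(2\sqrt n)$ and

$$b_Q(x)=A\ell_Q(x)+s_Q\big(\|x-a_Q\|-r_Q\big)_+.$$

Let $f_2=\max\{AH,b_Q\}$ on each active cell $Q$, and $f_2=AH$ elsewhere. On the boundary of an active cell of level $k$,

$$b_Q-A\ell_Q\le s_Q\sqrt n\,3^{-k}=\tfrac12A\,6^{-k-1}.$$

By (13), $f_2=AH$ near that boundary. Thus $f_2$ is locally convex on $X$, and hence convex. Its Lipschitz constant is at most $L/2+L/24$.

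Let $f_1=f+f_2$. Outside the wells, $f_1=\tau H+f_2$. On $M_Q$, for $Q$ active, we have $f_2=b_Q$ and therefore

$$f_1(x)=\tau H(x)+A\ell_Q(x)+s_Q\big(\|x-a_Q\|-r_Q\big).$$

These relatively open sets cover $X$. So $f_1$ is convex, with Lipschitz constant at most $\tau\sqrt n+13L/24\le L$.

*A well must be found.* Fix $v\in\tau B$. Since $\chi$ maps the Cantor set onto $[0,1]$, there is a point $x_v$ with all coordinates in the Cantor set and $\nabla f^0(x_v)=v$. It minimizes $f^0_v$ and lies in one cell $Q_k$ of each level $k$. On $Q_k$, each partial derivative of $f_v^0$ is at most $2\tau2^{-k}$ in absolute value. So the gap of $f_v^0$ on $Q_k$ is at most $2n\tau6^{-k}$.

With probability $1-(1-1/J)^J>5/8$, one of $Q_0,\dots,Q_{J-1}$ is marked. The first marked one, say $Q=Q_k$, is active. As $s_Qr_Q=4n\tau6^{-k}$,

$$f_v(a_Q)\le\min_X f_v^0-2n\tau6^{-k}<\min_X f_v^0-\varepsilon.$$

In that event, every $\varepsilon$-minimizer of $f_v$ lies in a well.

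*Wells are hard to find.* Fix also the random choices of the method, and consider its run on $f^0$. Each query lies in at most one set $M_Q$. It therefore lies in a well of $f$ with probability at most $q/J$, where

$$q=\Big(\frac{2\cdot96n^2\tau/L}{1/6}\Big)^n\le\Big(\frac{1200n^2\tau}{L}\Big)^n.$$

If no query lies in a well, the run on $f$ is identical and returns a point outside the wells.

The method thus fails with probability at least $5/8-Nq/J$. Averaging over $v$ and the random choices of the method gives $5/8-Nq/J\le1/2$, which implies (12). □

If $\varepsilon\le\tau^2/L$, then $\log(L/\tau)\le\log(\tau/\varepsilon)$. In this range, Theorems 3 and 4 show that the optimal number of queries on $\mathcal D_L$, for a fixed failure probability $p\le1/2$, is

$$\Theta\big((L/\tau)^n\log(\tau/\varepsilon)\big),$$

with constants depending only on $n$ and $p$. In particular, subgradients of $f$ improve on mere comparisons by at most a constant factor.

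Finally, neither the exceptional set of tilts nor the DC assumption can be dropped.

**Proposition 2** *Let $0<\varepsilon\le\tau/4$ and $f^0(x)=2\tau\|x-z\|^2$, where $z$ is the center of $X$.*

(1) *Suppose that a method returns an $\varepsilon$-minimizer of $f_v$ with probability at least $1/2$ for each $f\in\mathcal D_L$ and each individual $v\in\tau B$. Then, for every $v\in\tau B$, its expected number of queries on $f^0$ is at least $\frac12\big(L^2/(64n\tau\varepsilon)\big)^{n/2}$.*

(2) *Let $0<\alpha<1$. In Theorem 4, replace $\mathcal D_L$ by the $L$-Lipschitz functions whose gradient is $\alpha$-Hölder with constant $L$. Then $N\ge c\,\varepsilon^{-n(1-\alpha)/(2+2\alpha)}$ for all small $\varepsilon$, with $c>0$ independent of $\varepsilon$.*

*Proof* The gap of $f^0_v$ is $2\tau\|x-x_v\|^2$, where $x_v=z+v/(4\tau)$. Let $\Gamma$ be a uniformly random translate of the lattice $\rho\mathbb Z^n$, with $\rho=\sqrt{\varepsilon/(n\tau)}$. The point $a\in\Gamma$ nearest to $x_v$ lies in $X$ and has gap at most $\varepsilon/2$. A given point is within distance $r$ of $\Gamma$ with probability at most $(2r/\rho)^n$.

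Suppose that $f(a)=f^0(a)-2\varepsilon$ and that $f=f^0$ outside $\Gamma+rB$. Then all $\varepsilon$-minimizers of $f_v$ lie in $\Gamma+rB$. The method can succeed on $f$ only if its run on $f^0$ queries that set. Its expected number of queries on $f^0$ is therefore at least

$$\tfrac12\big(\rho/(2r)\big)^n. \tag{14}$$

For part (1), take $r=4\varepsilon/L$ and

$$f(x)=\Big(f^0(x)+\tfrac L2\|x-a\|\Big)-\max\Big\{\tfrac L2\|x-a\|,\,2\varepsilon\Big\}.$$

This function belongs to $\mathcal D_L$, and (14) is the stated bound.

For part (2), fix a smooth $\psi:\mathbb R^n\to[0,1]$, supported in $B$, with $\psi(0)=1$. Take

$$f(x)=f^0(x)-2\varepsilon\sum_{y\in\Gamma}\psi\Big(\frac{x-y}{r}\Big),\qquad r=\Big(\frac{C\varepsilon}{L}\Big)^{1/(1+\alpha)}.$$

This function does not depend on $v$. For small $\varepsilon$ we have $r<\rho/2$, so the supports are disjoint. The perturbation then has gradient $O(\varepsilon/r)$ and Hessian $O(\varepsilon/r^2)$. Its gradient therefore has Hölder constant $O(\varepsilon r^{-1-\alpha})=O(L/C)$. For $C$ large enough, $f$ belongs to the class, and (14) gives the claim. □

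Part (1) applies in particular to any method that certifies its answer. Such a method needs order $\varepsilon^{-n/2}$ queries even when the objective is in fact a tilted convex quadratic.

## 7 Conclusions

After a random tilt, and with high probability, one cutting plane of the second component describes the optimality gap of a DC function on the whole feasible set, up to a factor of order $1+nL/\tau$. The mere existence of this model allows global minimization at a linear rate from comparisons of objective values. In fixed dimension, at fixed confidence and for small tilts, the resulting complexity is optimal among methods with local access to $f$ alone.

The algorithm is a theoretical device, and we have not tested it numerically. Our bounds are separated by a factor $n^{O(n)}$, and we do not know the optimal dependence on the failure probability $p$. It also remains open whether Theorem 1 can explain the global behavior of practical methods, such as the bundle method of [7] or the evolution strategies of [8].
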